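\documentclass[3p,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\F{{\cal F}}
\def\J{{\cal J}}
\def\R{{\mathbb R}}
\def\CVaR{\mathrm{CVaR}}
\def\dist{\mathrm{dist}}
\def\sumi{\sum_{i=1}^n}

\begin{document}
\begin{frontmatter}

\title{On the cost of monotone completion of risk markets: Bundle counts for CVaR agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a market in which a fixed group of agents with CVaR risk measures trade bundles of scenarios. Khajepour et al.\ (2025) \cite{KPRZ} complete such markets monotonically, by splitting bundles and never regrouping them. We ask how many more bundles this requires than a market designed from scratch, if welfare is to be within $\epsilon$ of its complete-market value. For bounded endowments a factor $O(\log(1/\epsilon))$ suffices, provided the welfare gap may grow by a constant factor. For endowments with a bounded, rapidly decaying joint density that is bounded below near some point where the total loss equals its value-at-risk, we find the exact order of the least number of bundles. Monotonicity then costs only a constant factor, unless the least risk-averse agents outnumber the others by exactly one. In that case every monotone scheme pays the logarithm at almost all scales.
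\end{abstract}
\end{frontmatter}

\section{Introduction and background}

Markets for risk are built a few instruments at a time, and an instrument that agents have come to rely on is hard to withdraw. Early design choices therefore constrain later ones. Hart \cite{Hart} showed that opening a new market can even be harmful. The situation is better when agents use coherent risk measures, since the market then minimizes total risk over the available trades (Ralph and Smeers \cite{RS}). Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ} use this to complete a market monotonically. Their instruments are the bundles of a partition of the scenarios, and they refine the partition repeatedly. Total welfare never falls, and they prove limit results for equilibria and prices. They do not consider how many bundles are needed.

This suggests a question: what does it cost to insist on refinement? The best market with a hundred bundles need not refine the best market with ten. An exchange that only splits bundles may therefore need more of them than one that can start afresh.

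Related questions have been studied elsewhere. Wilson \cite{Wilson} found that a menu of $k$ service classes loses welfare of order $k^{-2}$. Bergemann, Yeh and Zhang \cite{BYZ} used vector quantization (see \cite{GL}) to obtain the order $k^{-2/p}$ for $p$ products. The cost of nesting is known in information theory as the successive refinement problem \cite{EC,Li}, and for squared error it is at most half a bit per sample \cite{LB}. In metric clustering, one hierarchy can be within a constant factor of the optimal cost at every size \cite{Plaxton,LNRW}, and the best constants are known for some objectives \cite{AR}. These results suggest that monotone completion should cost only a constant factor.

We show that this is false for CVaR, the risk measure used in the worked examples of \cite{KPRZ}. For bounded endowments and a fixed group of CVaR agents, monotonicity costs at most a logarithmic factor in the number of bundles, together with a constant factor in the welfare gap. The logarithm is needed already for three agents with independent uniform losses. For endowments with a suitably regular joint density, including nondegenerate Gaussian ones, we find the exact order of the least number of bundles. There the logarithmic cost arises precisely when the least risk-averse agents form a majority of one. We are not aware of earlier bundle counts for these markets.

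Section \ref{sec:gap} expresses the welfare gap as a quantization error. Section \ref{sec:bounded} proves the logarithmic upper bound for bounded endowments, on finite or infinite scenario sets. Section \ref{sec:density} treats endowments with a density, gives an example, and states the matching lower bound, whose proof is in the appendix.

\section{Markets of Bundled Instruments: the welfare gap}
\label{sec:gap}

\subsection{Preliminaries}

There are $n\ge2$ agents, with integrable losses $Z_1,\ldots,Z_n$ on a probability space $(\Omega,\F,P)$. Agent $i$ uses $\CVaR_{\beta_i}$ with $0<\beta_i<1$, where \cite{RU}
\begin{equation}
\CVaR_{\beta_i}(\,\cdot\,)=\min_{\eta\in\R}\left\{\eta+\beta_i^{-1}E[(\,\cdot\,-\eta)^+]\right\}.
\label{eq:cvar}
\end{equation}
A market is a finite measurable partition $J$ of $\Omega$ into bundles. As in \cite{KPRZ}, its total risk is
$$V(J)=\inf\Big\{\sumi \CVaR_{\beta_i}(Z_i-W_i):\ \text{each $W_i$ is constant on bundles},\ \sumi W_i=0\Big\}.$$
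Allowing all integrable $W_i$ gives the complete-market value $V^*$. The {\em welfare gap} is $G(J)=V(J)-V^*$.

\begin{definition}
A {\em monotone scheme} is a sequence $\J=(J_m)$ of markets, each refining its predecessor. With $\min\emptyset=\infty$, put
$$N(\epsilon)=\min\{|J|:G(J)\le\epsilon\},\qquad N_\J(\epsilon)=\min\{|J_m|:G(J_m)\le\epsilon\}.$$
\end{definition}

{\bf Remark.} We do not require a scheme to generate $\F$. If $\F$ is countably generated, this can be arranged by adjoining its generators slowly. Doing so multiplies $|J_m|$ by a factor that grows as slowly as we please.

\medskip
{\bf Notation.} Let $\beta=\max_i\beta_i$. Call agent $i$ {\em cautious} if $\beta_i<\beta$ and {\em tolerant} otherwise. Number the cautious agents $1,\ldots,d$, where $0\le d\le n-1$, and put $\ell=n-1-d$. Write
$$X=(Z_1,\ldots,Z_d),\qquad Y=(Z_{d+1},\ldots,Z_{n-1}),\qquad S=\sumi Z_i .$$
The convex function
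$$\psi(\eta)=\eta+\beta^{-1}E[(S-\eta)^+]-\CVaR_\beta(S)$$
attains its minimum value $0$ at a value-at-risk of $S$. Adding a constant to $Z_n$ does not change $G$, so in all proofs we arrange that $\psi(0)=0$. Then $P(S>0)\le\beta\le P(S\ge0)$ and
\begin{equation}
\beta\psi(\eta)=\int_0^\eta\big(\beta-P(S>u)\big)\,du .
\label{eq:psi}
\end{equation}
Logarithms are to base 2, $\|\cdot\|$ is the maximum norm, and dyadic cubes are half-open. The letters $K$ and $c$ denote positive constants that may change from line to line. In Sections \ref{sec:gap} and \ref{sec:bounded} they depend only on $n$ and the $\beta_i$.

\subsection{The social optimization problem}

For $v\in\R^n$ define the nonnegative Lipschitz function
$$\delta(v)=\sum_{i=1}^d\Big(\frac1{\beta_i}-\frac1\beta\Big)v_i^+ +\frac1{2\beta}\Big(\sumi|v_i|-\Big|\sumi v_i\Big|\Big).$$
A {\em threshold vector of level $\eta\in\R$} is a random vector $C=(a,b,C_n)\in\R^d\times\R^\ell\times\R$ whose coordinates sum to $\eta$. It is determined by $\eta$ and $(a,b)$.

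\begin{lemma}
\label{lem:gap}
For every market $J$,
$$G(J)=\inf\big\{\psi(\eta)+E[\delta(Z-C)]\big\},$$
where the infimum is over $\eta\in\R$ and threshold vectors $C$ of level $\eta$ that are constant on bundles.
\end{lemma}

\begin{proof}
Apply (\ref{eq:cvar}) to agent $i$ with variable $\eta_i$, and put $C_i=W_i+\eta_i$ and $\eta=\sum_i\eta_i$. Every threshold vector that is constant on bundles arises in this way. Since $\sum_i v_i^+/\beta_i=\delta(v)+(\sum_iv_i)^+/\beta$, the objective becomes
$$\CVaR_\beta(S)+\psi(\eta)+E[\delta(Z-C)].$$
In the complete market, the choice $\eta=0$, $(a,b)=(X,Y)$ makes the last two terms vanish. This gives the familiar value $V^*=\CVaR_\beta(S)$.
\end{proof}

\begin{lemma}
\label{lem:delta}
Let $C$ be a threshold vector of level $\eta$, and write $\delta=\delta(Z-C)$. In every scenario,
\begin{equation}
\|Z-C\|\le|S-\eta|+2\delta,\qquad \|X-a\|\le K\delta+(\eta-S)^+ .
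\label{eq:lower}
\end{equation}
If $\|(X,Y)-(a,b)\|\le r$ in that scenario, then
\begin{enumerate}
\item[(i)] $\delta\le Kr$;
\item[(ii)] $\delta\le K(nr+S-\eta)^+$ if $(a,b)\ge(X,Y)$;
\item[(iii)] $\delta\le K\|X-a\|+K(nr-S+\eta)^+$ if $b\le Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=Z-C$ and $s=S-\eta=\sum_iv_i$. The definition of $\delta$ gives $\sum_i|v_i|\le|s|+2\delta$ and $\sum_{i\le d}v_i^+\le K\delta$. Also $\sum_iv_i^-=\frac12(\sum_i|v_i|-s)\le\delta+s^-$. This proves (\ref{eq:lower}).

The function $\delta$ vanishes on the $n$th coordinate axis, on $\{v\le0\}$, and on $\{v\ge0,\ v_1=\cdots=v_d=0\}$. It is therefore at most $K$ times the distance to each of these sets. Since $|v_n-s|\le nr$, the three distances give (i), (ii) and (iii).
\end{proof}

Approximating $(X,Y)$ by simple random vectors and using (i) shows that $N(\epsilon)<\infty$ for every $\epsilon>0$.

\medskip
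{\bf Interpretation.} Choosing bundles amounts to quantizing $Z$ with distortion $\delta$. This distortion is far from a metric, as it vanishes on whole cones. When the total loss is well below $\eta$, crude thresholds cost nothing. When it is well above $\eta$, only the cautious agents need accurate ones.

\section{Monotone Refinement of Bundles: bounded endowments}
\label{sec:bounded}

\begin{theorem}
\label{th:bounded}
Suppose that $|Z_i|\le1$ for all $i$. There is a monotone scheme $\J$ such that
$$N_\J(K\epsilon)\le K\,N(\epsilon)\log(2/\epsilon)\qquad\text{for all }0<\epsilon\le1,$$
where $K$ depends only on $n$ and $\beta_1,\ldots,\beta_n$.
\end{theorem}

The first two steps of the proof reduce the problem to metric clustering, at the price of a logarithm. The third is the nearest-center nesting argument from hierarchical clustering (see \cite{Plaxton,LNRW}).

\begin{proof}
{\em Step 1: nearly optimal thresholds.} Let $A$ be whichever of $\{S>0\}$ and $\{S\ge0\}$ has probability closer to $\beta$. For every $u\ne0$ we have $|P(A)-\beta|\le|P(S>u)-\beta|$, and hence $|P(A)-P(S>u)|\le2|P(S>u)-\beta|$. Integrating and using (\ref{eq:psi}) gives
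\begin{equation}
E[(\eta-S)^+1_A]\le2\psi(\eta)\ \ (\eta\ge0),\qquad
E[(S-\eta)^+1_{A^c}]\le2\psi(\eta)\ \ (\eta\le0).
\label{eq:tail}
\end{equation}

For $m\ge0$ let $[\eta_m^-,\eta_m^+]=\{\psi\le2\cdot4^{-m}\}$. This interval contains $0$. Denote its midpoint by $\eta_m$ and its length by $t_m$. The sequence $t_m$ is nonincreasing, and $4^{-m}\le t_m\le K$ by (\ref{eq:psi}) and $|S|\le2n$.

Let $\rho_m$ be the largest power of two not exceeding $\max(|S|,t_m)/(2n)$. Using the dyadic cube of side $\rho_m$ that contains $(X,Y)$, define $\zeta_m\in\R^{n-1}$ as follows. On $A^c$ it is the upper corner of the cube. On $A$ it is the lower corner, with its first $d$ coordinates replaced by $X$.

On $A$ put $S'=\max(S,\eta_m^+)$. Then $S'-\eta_m\ge t_m/2$. Since $\eta_m\le S'/2$, also $S'-\eta_m\ge|S|/2$. Thus $S'-\eta_m\ge n\rho_m$, and
$$(n\rho_m-S+\eta_m)^+\le(\eta_m^+-S)^+\quad\text{on }A .$$
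Symmetrically, $(n\rho_m+S-\eta_m)^+\le(S-\eta_m^-)^+$ on $A^c$. By Lemma \ref{lem:delta} and (\ref{eq:tail}), the threshold vector of level $\eta_m$ with $(a,b)=\zeta_m$ has $E[\delta]\le K4^{-m}$. As $\delta$ is Lipschitz, any $\zeta$ that is constant on the bundles of a market $J$ satisfies
\begin{equation}
G(J)\le K4^{-m}+KE\|\zeta-\zeta_m\| .
\label{eq:target}
\end{equation}

{\em Step 2: few centers suffice.} Put $\Gamma_m=(\zeta_0,\ldots,\zeta_m)$. We claim that there is a finite set $F_m\subset\R^{(n-1)(m+1)}$ with
\begin{equation}
|F_m|\le K(m+1)N(4^{-m}),\qquad E[\dist(\Gamma_m,F_m)]\le K4^{-m}.
\label{eq:centers}
\end{equation}
Take a market with $N(4^{-m})$ bundles and gap at most $4^{-m}$. By Lemma \ref{lem:gap} it has a threshold vector $C=(a,b,C_n)$ with $\psi(\eta)+E[\delta]\le2\cdot4^{-m}$. In particular $\eta\in[\eta_m^-,\eta_m^+]$. Let $\rho$ be the least power of two that is at least $\max(\rho_m,\min(\delta,1))$. Put two scenarios in the same group if they agree in all of the following:
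\begin{itemize}
\item their bundle, and whether they lie in $A$;
\item the value of $\rho$, and whether $\rho=\rho_m$;
\item the dyadic cube of side $\rho$ containing $(X,Y)$.
\end{itemize}
There are at most $K(m+1)$ values of $\rho$. For a given bundle and a given $\rho$, at most $K$ cubes occur. If $\rho\ge1$ this is because $\|(X,Y)\|\le1$. If $\rho<1$ it is because (\ref{eq:lower}) gives $\|Z-C\|\le|S|+t_m+2\delta\le(8n+2)\rho$. So there are at most $K(m+1)N(4^{-m})$ groups, and we choose one center for each.

Fix a group and $j\le m$. We have $\rho_j=\max(\rho_m,\tau_j)$, where $\tau_j$ is the largest power of two not exceeding $t_j/(2n)$. If $\tau_j\ge\rho$ or $\rho=\rho_m$, then $\rho_j$ is constant on the group and at least $\rho$. The cube defining $\zeta_j$ is then the same throughout the group. Otherwise $\rho_j\le\rho$, and $\zeta_j$ lies in the closure of the group's cube.

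It follows that on a group with $\rho>\rho_m$ the values of $\Gamma_m$ have diameter at most $\rho<2\delta$. Take any one of them as the center. On a group with $\rho=\rho_m$, the vector $\Gamma_m$ is constant except for the copies of $X$ it contains when the group lies in $A$. Replace these copies by $a$ to obtain the center. By (\ref{eq:lower}), in both cases
$$\dist(\Gamma_m,F_m)\le K\delta+(\eta_m^+-S)^+1_A .$$
Now (\ref{eq:tail}) gives (\ref{eq:centers}).

{\em Step 3: nesting.} For $g\in F_{m+1}$, delete the last $n-1$ coordinates of $g$ and let $\pi(g)$ be a nearest point of $F_m$ to the result. By the triangle inequality,
\begin{equation}
\|\Gamma_m-\pi(g)\|\le\dist(\Gamma_m,F_m)+2\|\Gamma_{m+1}-g\| .
\label{eq:parent}
\end{equation}
Put $\Delta_m=\sum_{j\ge m}2^{j-m}\dist(\Gamma_j,F_j)$, so that $E[\Delta_m]\le K4^{-m}$. Call a path $g_0,g_1,\ldots$, with $g_m\in F_m$ and $g_m=\pi(g_{m+1})$, {\em admissible} in a scenario if $\|\Gamma_m-g_m\|\le\Delta_m$ all along it. Starting from a point of $F_j$ nearest to $\Gamma_j$ and applying (\ref{eq:parent}) gives admissible paths of every finite length. By K\"onig's lemma there is an infinite one.

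Order each $F_m$ and choose the lexicographically first infinite admissible path. This choice is measurable, because a point lies on an infinite admissible path exactly when it lies on arbitrarily long finite ones. Let $J_m$ partition $\Omega$ according to the value of $g_m$. Then $J_{m+1}$ refines $J_m$, and $|J_m|\le|F_m|$. Using the last $n-1$ coordinates of $g_m$ in (\ref{eq:target}) gives $G(J_m)\le K4^{-m}$. Finally, given $\epsilon$, choose $m$ with $\epsilon\le4^{-m}<4\epsilon$.
\end{proof}

\section{Monotone Refinement of Bundles: endowments with a joint density}
\label{sec:density}

{\bf Assumptions.} Suppose that $Z$ has a density $f$ on $\R^n$ with the following properties.
\begin{enumerate}
\item $f(z)\le K(1+\|z\|)^{-3n-4}$ for all $z$.
\item $f$ is bounded below by a positive constant in a neighborhood of some point whose coordinates sum to the value-at-risk of $S$, that is, to a minimizer of $\psi$.
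\end{enumerate}
Nondegenerate Gaussian laws and uniform laws on convex bodies both qualify. From now on constants may also depend on $f$, and $\asymp$ denotes equality up to such constants.

\subsection{The number of bundles required}

\begin{theorem}
\label{th:rates}
Under Assumptions 1 and 2, as $\epsilon\to0$,
$$N(\epsilon)\asymp
\begin{cases}
\epsilon^{-d} & \text{if } 2d>n-1,\\
\epsilon^{-(n-1)/2} & \text{if } 2d<n-1,\\
\epsilon^{-d}\log^d(1/\epsilon) & \text{if } 2d=n-1.
\end{cases}$$
There is a monotone scheme $\J$ with $N_\J(\epsilon)=O(N(\epsilon))$ in the first two cases, and with $N_\J(\epsilon)=O(N(\epsilon)\log(1/\epsilon))$ in the third.
\end{theorem}

{\bf Interpretation.} Two requirements compete. In the tail, the $d$ cautious agents must be insured to accuracy $\epsilon$, which takes $\epsilon^{-d}$ bundles. Near the value-at-risk all $n-1$ thresholds matter, but an error $h$ is felt only on a layer of probability $h$. Accuracy $\sqrt\epsilon$ is therefore enough there, and this takes $\epsilon^{-(n-1)/2}$ bundles. The two balance when there are $d$ cautious and $d+1$ tolerant agents. All scales of distance from the value-at-risk then matter equally.

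\begin{proof}[Proof of Theorem \ref{th:rates}.]
We use coordinates $(x,y,s)$ for $(X,Y,S)$, whose density inherits the bounds in the assumptions. In the upper bounds we take $\eta=0$. We first work on one dyadic unit cube $U\subset\R^n$, with constants independent of $U$.

{\em Step 1: a monotone scheme on $U$.} Fix an integer $\nu$ with $2^\nu\ge2n$, and put $\sigma_j=2^{-j-\nu}$. At stage $m\ge1$ divide $U$ into layers. Layer $0$ is $\{|s|\ge1\}$, layer $j$ is $\{2^{-j}\le|s|<2^{1-j}\}$ for $0<j<m$, and layer $m$ is $\{|s|<2^{1-m}\}$. Layer $j$ has volume at most $2^{1-j}$.

Split layer $j$ into an upper part ($s\ge0$) and a lower part. Cut both parts by the dyadic grid of side $\sigma_j$ in $(x,y)$. For $j<m$, cut the upper part further by the dyadic grid of side $h_j$ in $x$. Here $h_j\le\sigma_j$ is the largest power of two not exceeding $\theta_j2^{j-2m-\nu}$, and
$$\theta_j=2^{-j/n}\ \text{ if }d>\ell,\qquad
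\theta_j=2^{(j-m)/n}\ \text{ if }d<\ell,\qquad
\theta_j=1/m\ \text{ if }d=\ell .$$
Each $h_j$ is nonincreasing in $m$, and the innermost layer at stage $m$ is the union of layers $m$ and $m+1$ at stage $m+1$. So each stage refines the previous one.

Take $(a,b)$ to be the upper corner of the cell in the lower parts, and the lower corner in the upper parts. For $j<m$, Lemma \ref{lem:delta} gives $\delta=0$ on the lower part of layer $j$ and $\delta\le Kh_j$ on the upper part. On layer $m$ it gives $\delta\le K\sigma_m$. Hence
\begin{equation}
\int_U\delta\le K4^{-m}\Big(1+\sum_{j<m}\theta_j\Big)\le K4^{-m}.
\label{eq:cube}
\end{equation}
The number of bundles is at most
$$K2^{m(n-1)}+K4^{md}\sum_{j<m}2^{j(\ell-d)}\theta_j^{-d}.$$
Since $d/n<1$, this is $O(4^{md})$ if $d>\ell$, $O(2^{m(n-1)})$ if $d<\ell$, and $O(4^{md}m^{d+1})$ if $d=\ell$.

{\em Step 2: a smaller market on $U$ when $d=\ell$.} We change only the upper parts of the layers $j<m$, so that one bundle serves many layers. Put $p=2m+2\nu+\lceil\log m\rceil$. Consider the periodic Hammersley set \cite{Hammersley}, written in binary as
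$$\big\{(0.\alpha_1\ldots\alpha_p,\ 0.\alpha_p\ldots\alpha_1):\alpha\in\{0,1\}^p\big\}+{\mathbb Z}^2 .$$
It has exactly one point in each dyadic rectangle of area $2^{-p}$ with sides at most $1$, because such a rectangle prescribes each digit exactly once.

Given a point in the upper part of layer $j<m$ and $i\le d$, let $I$ be the dyadic interval of length $2^{-p}/\sigma_j\le\sigma_j$ containing $x_i$. Let $I'$ be the dyadic interval of length $\sigma_j$ immediately to the left of the one containing $y_i$. Take $(a_i,b_i)$ to be the Hammersley point in $I\times I'$.

Lemma \ref{lem:delta}(iii) with $r=2\sigma_j$ gives $\delta\le K2^{j-p}$. Each of these $m$ layers therefore contributes at most $K2^{-p}\le K4^{-m}/m$ to the integral, and again $\int_U\delta\le K4^{-m}$. At most $2^{(p+1)d}$ vectors $(a,b)$ are used. Bundling together the points that use the same one gives $O(4^{md}m^d)$ bundles in all.

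{\em Step 3: joining the cubes.} Let $w_U=2+\sup_U\|\cdot\|$ and $\mu_U=\lceil(n+1)\log w_U\rceil$. At stage $m$, use the stage $m-\mu_U$ construction on each cube with $\mu_U<m$. Put all other cubes into a single bundle with $C=0$. For the construction of Step 1 this is again a monotone scheme.

Each of the four bundle bounds above falls by a factor of at least $2^{\mu_U}$ when $m$ is replaced by $m-\mu_U$. As $\sum_U2^{-\mu_U}<\infty$, the total counts keep their orders. On every cube, including those in the single bundle, $\int_U\delta\le Kw_U4^{\mu_U-m}$. Assumption 1 now gives
$$E[\delta]\le K4^{-m}\sum_Uw_U^{2n+3}\,w_U^{-3n-4}\le K4^{-m}.$$
All the upper bounds follow from Lemma \ref{lem:gap}.

{\em Step 4: lower bounds.} By Assumption 2, the density is bounded below on some set $R\times[-s_0,s_0]$, where $R\subset\R^{n-1}$ is a cube. Then (\ref{eq:psi}) gives $\psi(\eta)\ge c\min(\eta^2,s_0^2)$. We can therefore fix an integer $j_0\ge1$ with $2^{1-j_0}\le s_0$ such that, for all large $M$,
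$$\psi(\eta)\le2\cdot4^{-M}\quad\Longrightarrow\quad|\eta|\le2^{j_0-M}.$$
For $j_0\le j\le M-j_0$ put
$$\Lambda_j=\{(X,Y)\in R,\ 2^{-j}\le S<2^{1-j}\}.$$
If $\psi(\eta)\le2\cdot4^{-M}$, then $0\le S-\eta\le3\cdot2^{-j}$ on $\Lambda_j$. By (\ref{eq:lower}), every threshold vector of level $\eta$ then satisfies
\begin{equation}
\|X-a\|\le K\delta,\qquad\|Y-b\|\le3\cdot2^{-j}+2\delta\qquad\text{on }\Lambda_j .
\label{eq:layer}
\end{equation}

Now let $G(J)\le4^{-M}$, and choose thresholds for $J$ with $\psi(\eta)+E[\delta]\le2\cdot4^{-M}$. Put $\epsilon_j=E[\delta1_{\Lambda_j}]$, so that $\sum_j\epsilon_j\le2\cdot4^{-M}$. Since $P(\Lambda_j)\ge c2^{-j}$, Markov's inequality gives $\delta\le K2^j\epsilon_j\le K2^{-j}$ on at least half of $\Lambda_j$.

By (\ref{eq:layer}), on that half $(X,Y,S)$ lies in one of $|J|$ boxes, each of volume at most $K(2^j\epsilon_j)^d2^{-j(\ell+1)}$. The density is bounded, so
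$$|J|\,\epsilon_j^d\ge c\,2^{j(\ell-d)},$$
where $\epsilon_j^0=1$. Taking $j=j_0$ gives $|J|\ge c4^{Md}$. Taking $j=M-j_0$ gives $|J|\ge c2^{M(n-1)}$. If $d=\ell$, taking a $j$ with $\epsilon_j\le K4^{-M}/M$ gives $|J|\ge c4^{Md}M^d$.
\end{proof}

\subsection{The cost of monotonicity}

A bundle in Step 2 is a union of boxes of very different shapes, one from each layer, all of which share a threshold vector. When the boxes are cut more finely, most of the pieces can no longer share one. The next theorem shows that no monotone scheme escapes this difficulty, whatever the shapes of its bundles.

\begin{theorem}
\label{th:nested}
Let $n=2d+1$, and let Assumptions 1 and 2 hold. There are constants $c,K>0$ such that, for every monotone scheme $\J$ and every $M\ge2$,
$$N_\J(4^{-m})\ge c\,4^{md}m^{d+1}$$
for all but at most $K(\log M)^4$ of the integers $m\in[1,M]$.
\end{theorem}

The proof is given in the appendix. By Theorem \ref{th:rates}, the right-hand side has order $N(\epsilon)\log(1/\epsilon)$ at $\epsilon=4^{-m}$.

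\medskip
{\bf Example.} Let three agents have independent standard normal losses. Theorems \ref{th:rates} and \ref{th:nested} give the following orders for the number of bundles. The monotone lower bound in the middle row holds outside the sparse set of scales allowed by Theorem \ref{th:nested}.
\begin{center}
\begin{tabular}{lcc}
\hline
$(\beta_1,\beta_2,\beta_3)$ & designed from scratch & monotone\\
\hline
$(0.05,\,0.05,\,0.05)$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
$(0.01,\,0.05,\,0.05)$ & $\epsilon^{-1}\log(1/\epsilon)$ & $\epsilon^{-1}\log^2(1/\epsilon)$\\
$(0.01,\,0.01,\,0.05)$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

It follows that the logarithm in Theorem \ref{th:bounded} cannot be reduced.

\begin{corollary}
Suppose that at least one agent is cautious and at least two are tolerant. There are endowments with $|Z_i|\le1$ such that, for every monotone scheme $\J$ and every constant $\kappa\ge1$,
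$$\limsup_{\epsilon\to0}\frac{N_\J(\kappa\epsilon)}{N(\epsilon)\log(1/\epsilon)}>0 .$$
\end{corollary}

\begin{proof}
Give one cautious agent and two tolerant agents independent losses, uniform on $[0,1]$. Give all other agents zero losses. Since $\CVaR_\beta$ is subadditive and $\CVaR_\beta\le\CVaR_{\beta_i}$, the trades of those other agents can be passed to one of the two tolerant agents without increasing total risk. So $G$ is the gap of the three-agent market. Apply Theorems \ref{th:rates} and \ref{th:nested} to that market, with $\kappa\epsilon=4^{-m}$.
\end{proof}

{\bf Remark.} If all agents are tolerant, or only one is, then monotonicity costs a constant factor under Assumptions 1 and 2. We do not know whether Theorem \ref{th:bounded} holds without the logarithm for arbitrary bounded endowments in these two cases.

\appendix
\section{Proof of Theorem \ref{th:nested}.}

We measure the sharing of bundles between layers by the conditional entropy of the layer given the bundle. A market can be small only if this entropy is large. We show that it falls by about half from one small market to a sufficiently later one in the same scheme.

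Write $H$ for entropy and $h$ for differential entropy. Besides the chain rule and the fact that conditioning reduces entropy, we use three standard maximum-entropy bounds (see \cite{CT}):
\begin{itemize}
\item an integer-valued $\xi$ has $H(\xi)\le\log(1+E|\xi|)+K$;
\item a random vector confined to a set of volume $v$ has differential entropy at most $\log v$;
\item a random vector in $\R^d$ with bounded first moment has differential entropy bounded above.
\end{itemize}
Step 2 below adapts Shannon's lower bound on rate, and Step 3 adapts Fano's inequality.

\begin{proof}[Proof of Theorem \ref{th:nested}.]
{\em Step 1: set-up.} Here $\ell=d\ge1$. Fix a large $M$, and consider the integers $m\in[M,2M)$ for which $k_m=N_\J(4^{-m})$ is finite. For the other $m$ in this range there is nothing to prove. All constants below are independent of $m$, $M$ and $\J$.

Let $B_m$ be the bundle containing the realized scenario in the first market of $\J$ with gap at most $4^{-m}$. Then $B_m$ takes at most $k_m$ values, and it is a function of $B_{m'}$ whenever $m'\ge m$. By Lemma \ref{lem:gap}, choose thresholds $(a_m,b_m)$ that are functions of $B_m$, with level $\eta_m$ and distortion $\delta_m$, such that $\psi(\eta_m)+E[\delta_m]\le2\cdot4^{-m}$. Each of them satisfies (\ref{eq:layer}) for $j_0\le j\le M-j_0$. The number $L$ of these layers lies in $[M/2,M]$.

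Put $T=j$ on $\Lambda_j$. Let $Q$ be the probability measure on $\Omega$, with $dQ/dP$ a function of $Z$, under which each $\Lambda_j$ has probability $1/L$ and $(X,Y,S)$ is uniform given $T$. Then $dQ/dP\le K2^T/M$. All entropies below are taken under $Q$. We have
$$E_Q[2^{-T}\delta_m]\le K4^{-m}/M .$$
Since $T\le M\le m$, (\ref{eq:layer}) gives
\begin{equation}
E_Q\big[2^T\|Y-b_m\|\big]\le3+2\cdot4^ME_Q[2^{-T}\delta_m]\le K .
\label{eq:ymoment}
\end{equation}
Define
$$u_m=\|X-a_m\|,\qquad D_m=\lfloor\log(1/u_m)\rfloor,\qquad \xi_m=D_m+T-2m-\lfloor\log M\rfloor .$$
Under $Q$ the vector $X$ is bounded and has a bounded density, while $a_m$ takes finitely many values. So $E_Q|\xi_m|<\infty$. By (\ref{eq:layer}),
\begin{equation}
E_Q[\xi_m^-]\le E_Q[2^{-\xi_m}]\le2\cdot4^mM\,E_Q[2^{-T}u_m]\le K .
\label{eq:ximinus}
\end{equation}
Finally, put
$$H_m=H(T\mid B_m)\le\log M,\qquad \gamma_m=\frac{k_m}{4^{md}M^{d+1}} .$$

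{\em Step 2: one market.} We claim that
\begin{equation}
\tfrac12E_Q|\xi_m|\le\log\gamma_m+H_m+K .
\label{eq:one}
\end{equation}
Given $(B_m,T,\xi_m)$, the vector $X$ lies in a known cube of side $2^{1-D_m}$. Hence
$$h(X\mid B_m,T)\le h(X\mid B_m,T,\xi_m)+H(\xi_m)\le d-dE_Q[D_m]+H(\xi_m).$$
By (\ref{eq:ymoment}),
$$h(Y\mid B_m,T)=h\big(2^T(Y-b_m)\mid B_m,T\big)-dE_Q[T]\le K-dE_Q[T].$$
Given $T$, the vector $(X,Y)$ is uniform on $R$. Entropy is at least mutual information, so
\begin{align*}
H(B_m\mid T)&\ge h(X,Y\mid T)-h(X,Y\mid B_m,T)\\
&\ge dE_Q[D_m+T]-H(\xi_m)-K\\
&\ge 2md+d\log M+dE_Q[\xi_m]-H(\xi_m)-K .
\end{align*}
On the other hand,
$$H(B_m\mid T)=H(B_m)+H_m-\log L\le\log k_m+H_m-\log M+1 .$$
By (\ref{eq:ximinus}) we have $dE_Q[\xi_m]\ge E_Q|\xi_m|-K$. Also $H(\xi_m)\le\frac12E_Q|\xi_m|+K$. Combining these inequalities proves (\ref{eq:one}).

{\em Step 3: two nested markets.} We claim that there is a constant $K_0$ such that
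\begin{equation}
\gamma_m\le1\ \text{ and }\ m'\ge m+(\log M)^2\quad\Longrightarrow\quad H_{m'}\le\tfrac12H_m+K_0 .
\label{eq:two}
\end{equation}
Under these hypotheses (\ref{eq:one}) gives $E_Q|\xi_m|\le2H_m+K$. Let ${\cal E}=\{u_{m'}>u_m/2\}$. On ${\cal E}$ we have $D_{m'}\le D_m+1$, and therefore
$$\xi_m-\xi_{m'}\ge2(m'-m)-1\ge(\log M)^2 .$$
Markov's inequality and (\ref{eq:ximinus}) give
$$Q({\cal E})\le\frac{E_Q|\xi_m|+E_Q[\xi_{m'}^-]}{(\log M)^2}\le\frac K{\log M}.$$
Outside ${\cal E}$, the triangle inequality gives
$$\tfrac23\|a_{m'}-a_m\|\le u_m\le2\|a_{m'}-a_m\| .$$
Because the scheme is monotone, $B_{m'}$ determines both $a_{m'}$ and $a_m$. So outside ${\cal E}$ it confines $D_m$ to at most three values, and $(B_{m'},\xi_m)$ confines $T$ to at most three values. Therefore
\begin{align*}
H_{m'}&\le H(\xi_m)+H(1_{\cal E})+H(T\mid B_{m'},\xi_m,1_{\cal E})\\
&\le H(\xi_m)+1+\log3+Q({\cal E})\log M\\
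&\le\log(1+H_m)+K .
\end{align*}
This implies (\ref{eq:two}).

{\em Step 4: iteration.} Put $t=\lceil\log\log M\rceil$. Suppose that $m_0<\cdots<m_t$ lie in $[M,2M)$, are at least $(\log M)^2$ apart, and all satisfy $\gamma_{m_i}\le1$. Applying (\ref{eq:two}) $t$ times gives
$$H_{m_t}\le2^{-t}\log M+2K_0\le1+2K_0 .$$
The left side of (\ref{eq:one}) is nonnegative, so $\gamma_{m_t}\ge c_0$ for a constant $c_0\in(0,1]$.

Thus $\{m\in[M,2M):\gamma_m<c_0\}$ contains no such sequence, and it has at most $K(\log M)^2\log\log M$ elements. Every other $m\in[M,2M)$ satisfies
$$N_\J(4^{-m})\ge c_0\,2^{-d-1}\,4^{md}m^{d+1}.$$
Summing the number of exceptions over the ranges $[2^i,2^{i+1})$ completes the proof.
\end{proof}

\end{document}
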